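\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cY{\mathcal{Y}}
\def\op{\mathrm{op}}
\def\Fr{\mathrm{Fr}}
\def\loc{\mathrm{loc}}
\DeclareMathOperator{\tr}{trace}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Downsampling Threshold for the Lipschitz Constant\\ of Wide Random Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lipschitz constant of a convolutional neural network (CNN) is often estimated by the largest Jacobian norm over a sample of images. We study when this estimate is correct for ReLU and leaky ReLU networks with Gaussian filters and biases. The input and all $M$ layers have $C$ channels, filter sizes are multiples of the strides, the layer pattern is periodic, input pixels are bounded by $R$, and $C\to\infty$ at fixed depth. Let $\chi$ be the mean-field gain of a layer and $\Delta>1$ the average factor by which a layer reduces the number of pixels. Sampled Jacobian norms are of order $\chi^{M/2}$. If $\chi\Delta<1$ and $R$ is below a constant independent of depth, the Lipschitz constant over images of all sizes has the same order. If $\chi\Delta>1$, it is larger by a factor exponential in $M$, for every $R>0$. The transition therefore lies strictly inside the ordered phase $\chi<1$. Without downsampling ($\Delta=1$), the gap is at most polynomial in $M$ for $\chi<1$ and small $R$. Both upper bounds hold for every $R$ when $\chi\Delta<1/2$.
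\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{onvolutional} neural networks turn an image into features through a cascade of filters, nonlinearities and downsampling steps. The Lipschitz constant of this map measures the largest effect that a perturbation of the image can have on the features. It is difficult to compute, so it is usually bounded from above by a product of layer norms \cite{SZS} and from below by evaluating the network on samples.

Zou, Balan and Singh \cite{ZBS} developed the upper bound for general CNNs in terms of Bessel bounds and compared it with sampling. For AlexNet their analytical constant is $2.51\times10^3$. The largest local Lipschitz constant over 500 images is $1.44$, and the largest difference quotient over sampled pairs is $7.32\times10^{-3}$. They regarded the middle value as nearly tight, and they asked for a mathematical study of the local and empirical constants. Still wider gaps have since been measured in deeper networks \cite{KhS}. Such experiments cannot locate the true constant inside the gap, because a sample may miss the steepest inputs.

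Random networks are a natural setting for this question. Mean-field theory describes their response to typical inputs by a single gain $\chi$. Perturbations decay in the ordered phase $\chi<1$ and grow when $\chi>1$ \cite{Poole,Sch}; the convolutional theory is developed in \cite{Xiao}. Gradients of random CNNs at a given input are also studied in \cite{DM}. The supremum over all inputs has been estimated for fully connected networks \cite{BGW,GSTV,DFGSV}. The upper bound in \cite{GSTV} is exponential in the depth $M$. The sharp estimates in \cite{DFGSV} concern scalar outputs and zero biases, and they require the width to exceed the input dimension by a factor of order $M^6\log M$. A convolutional feature extractor is in the opposite regime. Its input dimension grows with the image, while the same weights are reused at every pixel.

In this paper we locate the point at which sampling ceases to find the Lipschitz constant of a wide random CNN. We consider ReLU and leaky ReLU networks with Gaussian weights and biases and with a periodic pattern of layers whose filter sizes are multiples of their strides. The input and every layer have $C$ channels, and $C\to\infty$ at fixed depth. Suppose that a layer divides the number of pixels by $\Delta>1$ on average. Then the threshold is
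\[
\chi\Delta=1 .
\]
Below it, on images whose pixels are bounded by a sufficiently small constant, one sample gives the Lipschitz constant up to a factor independent of depth and image size. Any fixed pixel bound is allowed if $\chi\Delta<1/2$. Above the threshold, for every pixel bound, $e^{o(C)}$ samples with $e^{o(C)}$ pixels each underestimate the constant by a factor exponential in the depth. In particular, some networks in the ordered phase have exponentially small local constants at all these samples and an exponentially large Lipschitz constant.

The threshold has a simple explanation. A pixel of layer $m$ sees about $\Delta^m$ input pixels. A perturbation of size $R$ per pixel has norm about $R\Delta^{m/2}$ on this receptive field, so in the linearized network it can move that pixel by about $R(\chi\Delta)^{m/2}$. If $\chi\Delta<1$, all inputs share almost the same activation pattern in the deep layers. If $\chi\Delta>1$, an input adapted to the weights keeps control of every layer and can switch on more than half of its neurons. The same balance between attenuation and branching gives the Kesten--Stigum threshold for branching processes \cite{KS}.

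For the upper bounds we follow two quantities through the layers: the radius and the Gaussian width of the set of reachable perturbations. The recursion for the width is related to the layer-by-layer estimates of Rademacher complexity in \cite{BM}, and it uses a sign symmetry as in \cite{HN}. For the lower bound we construct an input by one backward pass that carries a separate signal to each layer. The closest precedent is the analysis of gradient attacks on random networks by Gaussian conditioning \cite{MW}. Our computation uses the limit theorem of \cite{Yang}.

For $x,y\in\RR^C$ we use the normalized inner product $\langle x,y\rangle=C^{-1}\sum_i x_iy_i$ and write $|x|^2=\langle x,x\rangle$. A \emph{field} is a map $v:\ZZ^d\to\RR^C$, with $\norm{v}_2^2=\sum_u|v(u)|^2$. An \emph{image} is a finitely supported field. The symbols $A^t$, $\norm{A}_\op$ and $\norm{A}_\Fr$ denote the transpose, the operator norm and the usual Frobenius norm.

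Section \ref{sec:def} specifies the network. Section \ref{sec:main} states the results, and Section \ref{sec:ex} applies them to examples. The proofs of the theorems are in the appendices.

\section{Defining a Random CNN}\label{sec:def}

\subsection{The layers}

Fix $d\ge1$, a slope $0\le a<1$ and a weight scale $w>0$. The nonlinearity is $\sigma(t)=\max\{t,at\}$, so $a=0$ gives the ReLU. Layer $m$ has stride $s_m$ and filter support $S_m=\{0,\dots,k_m-1\}^d$. We assume that $s_m$ divides $k_m$ and that the sequence $(k_m,s_m)$ is periodic. Put $\Delta_m=s_m^d$, which is the determinant of the dilation in the notation of \cite{ZBS}. Let $\Delta$ be the geometric mean of the $\Delta_m$ over one period.

The linear part of layer $m$ is
\[
(T_mh)(u)=\sum_{j\in S_m}W_{m,j}\,h(s_mu+j),\qquad u\in\ZZ^d .
\]
The $C\times C$ matrices $W_{m,j}$ have $N(0,w^2/(|S_m|C))$ entries, and the bias $b_m\in\RR^C$ has $N(0,1)$ entries. All entries are independent. Any other positive bias variance reduces to this one by rescaling the input. For an image $f$ define
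\[
h_0^f=f,\qquad z_m^f=T_mh_{m-1}^f+b_m,\qquad h_m^f=\sigma(z_m^f),\qquad \Phi(f)=h_M^f .
\]
The fields $z_m^0$ and $h_m^0$ of the zero image are constant in space. The mean-field gain is
\[
\chi=w^2(1+a^2)/2 .
\]
The letter $K$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $a$, $w$ and the sequence $(k_m,s_m)$. They never depend on $M$ or $C$.

The receptive field of a pixel of layer $n$ is a cube of side $1+\sum_{m\le n}(k_m-1)s_1\cdots s_{m-1}$. Neighboring receptive fields are shifted by $s_1\cdots s_n$. This gives two facts.
\begin{itemize}
\item[(G1)] A receptive field of layer $n$ has at most $Kn^d\Delta^n$ pixels.
\item[(G2)] An input pixel lies in at most $K$ receptive fields of layer $n$ if $\Delta>1$, and in at most $Kn^d$ if $\Delta=1$.
\end{itemize}

\subsection{Global and local constants}

Let $\cD_R$ be the set of images, of any size, with $|f(u)|\le R$ for all $u$. The Lipschitz constant on this set is
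\[
L_R=\sup_{f\ne\tilde f\in\cD_R}\frac{\|\Phi(f)-\Phi(\tilde f)\|_2}{\|f-\tilde f\|_2}.
\]
Let $D_m^f$ denote multiplication by $\sigma'(z_m^f)$, and put $J_m^f=D_m^fT_m\cdots D_1^fT_1$. If $f$ is independent of the network, its pre-activations take finitely many values, and almost surely none of them is zero. Then $\Phi$ is affine near $f$, and the local Lipschitz constant is
\[
L^\loc(f)=\|J_M^f\|_\op .
\]

\section{Calculating the Lipschitz Constant}\label{sec:main}

All statements in this section concern the network of Section \ref{sec:def}. We set $\alpha=0$ if $\Delta>1$ and $\alpha=d+1$ if $\Delta=1$. A \emph{sample} is a nonempty family $\cF$ of $e^{o(C)}$ images, each supported on $e^{o(C)}$ pixels, that is independent of the network. Its distribution and its pixel values are arbitrary. We first determine what a sample shows.

\begin{theorem}\label{thm:local}
For every $w>0$, every $M$ and every sample $\cF$, with probability tending to one as $C\to\infty$,
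\[
\tfrac12\chi^{M/2}\le L^\loc(f)\le KM^\alpha\chi^{M/2}\qquad\text{for all } f\in\cF .
\]
\end{theorem}

Below the threshold, the same estimate holds for the supremum over $\cD_R$.

\begin{theorem}\label{thm:sub}
Suppose that $\chi\Delta<1$. There is $R_0>0$, independent of $M$ and $C$, such that for $0<R\le R_0$ and every $M$, with probability tending to one as $C\to\infty$,
\[
\tfrac12\chi^{M/2}\le L_R\le KM^\alpha\chi^{M/2}.
\]
If $\chi\Delta<(1+a^2)/2$, that is, $w^2\Delta<1$, this holds for every $R>0$, with $K$ depending also on $R$.
\end{theorem}

Above the threshold it fails for every $R$.

\begin{theorem}\label{thm:super}
Suppose that $\Delta>1$ and $\chi\Delta>1$. For every $R>0$ there is $c>0$, independent of $M$ and $C$, such that for every $M$, with probability tending to one as $C\to\infty$,
\[
L_R\ge(1+c)^M\chi^{M/2}.
\]
With $a$, $R$ and the architecture fixed, one value of $c$ works for all $\chi$ in a neighborhood of $1$.
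\end{theorem}

The three theorems are proved in Appendices \ref{app:local}, \ref{app:sub} and \ref{app:super}. Comparing them gives two corollaries. In both, the inequalities hold for every fixed $M$ with probability tending to one as $C\to\infty$.

\begin{corollary}\label{cor:sample}
Let $\Delta>1$, let $\cF$ be a sample, and put $\widehat L=\max_{f\in\cF}L^\loc(f)$. If $\chi\Delta<1$ and $0<R\le R_0$, then $K^{-1}\le L_R/\widehat L\le K$. If $\chi\Delta>1$ and $R>0$, then $L_R/\widehat L\ge K^{-1}(1+c)^M$, with $c$ as in Theorem \ref{thm:super}.
\end{corollary}

\begin{corollary}\label{cor:ordered}
Let $\Delta>1$ and $R>0$. There are $\chi_0<1$ and $c'>0$ such that, for $\chi_0\le\chi<1$ and every sample,
\[
\widehat L\le K\chi^{M/2}\qquad\text{and}\qquad L_R\ge(1+c')^M .
\]
\end{corollary}

For the second corollary, take the uniform value of $c$ in Theorem \ref{thm:super} and choose $\chi_0$ so close to $1$ that $(1+c)\sqrt{\chi_0}>1$.

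\section{Examples}\label{sec:ex}

\subsection{The three estimates}

When $\Delta>1$, the model reproduces the separation of the three estimates observed in \cite{ZBS}. The local constants have order $\chi^{M/2}$ by Theorem \ref{thm:local}.

On $s_m$-periodic fields, $T_m$ acts as a $C\times\Delta_mC$ Gaussian matrix with entries of variance $w^2/(\Delta_mC)$. Hence its Bessel constant $\norm{T_m}_\op$ is at least $w(1+\Delta_m^{-1/2})-o(1)$ with probability tending to one. Since $w>\sqrt\chi$, the product of the Bessel constants is exponentially larger than the local constants.

For pairs of images, let $t\in[a,1]$ be the difference quotient of $\sigma$ at $(y,z)$. The quotient at $(-y,-z)$ is $1+a-t$, and $t^2+(1+a-t)^2\le1+a^2$. Every centered Gaussian pair $(Y,Z)$ therefore satisfies
\begin{equation}\label{eq:pair}
w^2\,\EE(\sigma(Y)-\sigma(Z))^2\le\chi\,\EE(Y-Z)^2,
\end{equation}
with strict inequality if $\PP(YZ<0)>0$. Each input pixel of layer $m$ is used by $|S_m|/\Delta_m$ output pixels. Applying \eqref{eq:pair} layer by layer gives, for fixed images,
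\[
\EE\|\Phi(f)-\Phi(\tilde f)\|_2^2\le K(\chi/\Delta)^M\|f-\tilde f\|_2^2 .
\]
Thus the quotient at a fixed pair is exponentially smaller than the local constants.

\subsection{Pyramids of ReLU layers}

Let $d=2$ and $a=0$. Suppose that every $P$-th layer has stride $2$ and a $2\times2$ or $4\times4$ filter, and that the other layers have stride $1$. Then $\Delta=4^{1/P}$. Table \ref{tab} lists the resulting values of $w^2$. The initialization $w^2=2$ of He et al.\ \cite{He} lies above the threshold for every $P$. At this value, in the wide limit, the sampled constants stay bounded while $L_R$ grows exponentially with depth.

\begin{table}[ht]
\centering
\begin{tabular}{||l|c c c c||}
\hline
$P$ & 1 & 2 & 3 & 4\\
\hline\hline
Threshold value of $w^2$ & 0.50 & 1.00 & 1.26 & 1.41\\
\hline
Value of $w^2$ below which every $R$ is covered & 0.25 & 0.50 & 0.63 & 0.71\\
\hline
\end{tabular}
\vspace{1mm}
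\caption{Weight scales for ReLU pyramids, rounded to two decimals.}\label{tab}
\end{table}

If all strides equal $1$, Theorem \ref{thm:sub} gives $L_R\le KM^3\chi^{M/2}$. This holds for $w^2<2$ and small $R$, and for $w^2<1$ and every $R$.

\section{Conclusion}\label{sec:conclusion}

For wide random CNNs with downsampling and a small pixel bound, the product $\chi\Delta$ decides whether sampled Jacobians have the order of the Lipschitz constant. When $\chi\Delta<1$, the exponential gap between the analytical and the sampled estimate comes entirely from the analytical bound. When $\chi\Delta>1$, the sampled estimate is itself exponentially too small.

We have not treated the critical case $\chi\Delta=1$, the case $\Delta=1$ with $\chi\ge1$, or large $R$ when $(1+a^2)/2\le\chi\Delta<1$. The input in our model has as many channels as the hidden layers, so it represents a feature map rather than a color photograph. Inputs with few channels, explicit width requirements and trained weights need further work.

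\appendices

\section{Estimates for One Layer}\label{app:layer}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cC}$ for all large $C$. Here $c>0$ and the meaning of ``large'' may depend on $M$ and on the other fixed parameters, but not on the particular images or sets of fields. We use Gaussian concentration, the Sudakov--Fernique inequality, and Chevet's bound $\EE\norm{AG}_\op\le\norm{A}_\Fr+\sqrt N\norm{A}_\op$ for a standard Gaussian matrix $G$ with $N$ columns \cite{Ver}. We also use \cite[Theorem 5.5]{Dir}, combined with the majorizing measure theorem \cite{Tal}, in the following form.

\begin{theorem}[\cite{Dir,Tal}]\label{thm:quad}
Let $\mathcal T\ni0$ be a bounded subset of a Euclidean space. Put $r=\sup_{t\in\mathcal T}\norm t$ and $\gamma=\EE\sup_{t\in\mathcal T}g\cdot t$, where $g$ is standard Gaussian. Let $(X_t)$ be a process with $X_0=0$ and with subgaussian norms $\norm{X_t-X_{t'}}_{\psi_2}\le\norm{t-t'}$. Let $X^{(1)},\dots,X^{(C)}$ be independent copies. For $x\ge1$, with probability at least $1-e^{-x}$,
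\[
\sup_{t\in\mathcal T}\Big|\frac1C\sum_{i=1}^C(X_t^{(i)})^2-\EE X_t^2\Big|
\le K_0\Big(\frac{r\gamma}{\sqrt C}+\frac{\gamma^2}{C}+r^2\sqrt{\frac xC}+r^2\frac xC\Big),
\]
where $K_0$ is an absolute constant.
\end{theorem}

Let $W_m$ be the $C\times|S_m|C$ matrix formed by the blocks $W_{m,j}$. W.o.p.\ we have $\norm{W_m}_\op\le3w$, and hence $\norm{T_m}_\op\le K$. In the rest of this appendix we fix a layer and omit its index from $T,W,S,s,b$.

For a finitely supported probability $\pi$ on $\ZZ^d$, put $\norm v_\pi^2=\sum_u\pi(u)|v(u)|^2$. The \emph{radius} and the \emph{width} of a set $\cV$ of fields are
\[
\rho(\cV,\pi)=\sup_{v\in\cV}\norm v_\pi,\qquad
\omega(\cV,\pi)=\EE_g\sup_{v\in\cV}\sum_u\sqrt{\pi(u)}\,\langle g(u),v(u)\rangle ,
\]
where the $g(u)$ are independent standard Gaussian vectors. Both are monotone in $\cV$ and subadditive under sums of sets. The process that defines $\omega$ has increments of standard deviation $C^{-1/2}\norm{v-v'}_\pi$.

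A probability $\pi$ on the output pixels of the layer induces the probability
\[
\pi'(x)=|S|^{-1}\sum_{(u,j):\,su+j=x}\pi(u)
\]
on its input pixels. This sum has $|S|/s^d$ terms, so
\begin{equation}\label{eq:maxpi}
\max\pi'\le s^{-d}\max\pi .
\end{equation}
Let $\cS_\theta$ be the set of diagonal operators with entries in $[-1,1]$ and with at most $\theta C$ nonzero entries at each pixel.

\begin{lemma}\label{lem:layer}
Fix a field $h$ and a set of fields $\cV\ni0$, and let $D$ be multiplication by $\sigma'(Th+b)$. Write $\rho=\rho(\cV,\pi')$, $\omega=\omega(\cV,\pi')$ and $\ell=\sup_{\cV}\norm v_2$, and let $N$ be the size of the support of $\pi$. Suppose that $N$ and $\rho$ are bounded independently of $C$. For every $\epsilon>0$, w.o.p.,
\begin{align}
\rho(T\cV,\pi)&\le w\rho+K\omega+\epsilon, & \omega(T\cV,\pi)&\le w\omega+\epsilon,\label{eq:L1}\\
\rho(DT\cV,\pi)&\le\sqrt\chi\,\rho+K\omega+\epsilon, & \omega(DT\cV,\pi)&\le\sqrt\chi\,\omega+\epsilon,\label{eq:L2}\\
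\rho(\cS_\theta T\cV,\pi)&\le K\omega+K\theta^{1/4}\sqrt N\rho+\epsilon, & \omega(\cS_\theta T\cV,\pi)&\le K\theta^{1/4}\ell.\label{eq:L3}
\end{align}
The width bound in \eqref{eq:L2} is asserted only when $h$ is constant in space.
\end{lemma}

\begin{proof}
\emph{The radii in \eqref{eq:L1} and \eqref{eq:L2}.} Put
\[
X_v^{(i)}=\Big(\sum_u\pi(u)\,(DTv)_i(u)^2\Big)^{1/2}.
\]
These processes are independent and identically distributed over the channels $i$, and $\norm{DTv}_\pi^2=C^{-1}\sum_i(X_v^{(i)})^2$. Changing the sign of row $i$ of $(W,b)$ exchanges the slopes $a$ and $1$ and preserves $(Tv)_i(u)^2$. Hence $\EE(X_v^{(i)})^2=\chi\norm v_{\pi'}^2$.

The increment $|X_v^{(i)}-X_{v'}^{(i)}|$ is at most the Euclidean norm of the Gaussian vector $(\sqrt{\pi(u)}\,(T(v-v'))_i(u))_u$. The mean square of this norm is $w^2\norm{v-v'}_{\pi'}^2$, so its subgaussian norm is at most $K\norm{v-v'}_{\pi'}$. Apply Theorem \ref{thm:quad} with $r=K\rho$, with $\gamma=K\sqrt C\omega$, and with $x$ a small multiple of $C$. We obtain
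\[
\rho(DT\cV,\pi)^2\le\chi\rho^2+K(\rho\omega+\omega^2)+\epsilon^2 ,
\]
which gives the radius bound in \eqref{eq:L2}. Omitting $D$ gives the one in \eqref{eq:L1}.

\emph{The widths in \eqref{eq:L1} and \eqref{eq:L2}.} Let $V$ be the $|S|C\times N$ matrix with columns $\sqrt{\pi(u)}\,(v(su+j))_{j\in S}$. Then $\norm V_\Fr^2=|S|C\norm v_{\pi'}^2$. Let $G$ have columns $g(u)$, and let $A$ be a fixed diagonal $C\times C$ matrix with entries in $[0,1]$. The process defining $\omega(AT\cV,\pi)$ is $C^{-1}\tr(G^tAWV)$. Given $G$, it is Gaussian in $W$, with increments of standard deviation at most $wC^{-1}\norm{AG}_\op\norm{v-v'}_{\pi'}$. The inequalities of Sudakov--Fernique and Chevet give
\[
\EE_W\,\omega(AT\cV,\pi)\le wC^{-1/2}\big(\norm A_\Fr+\sqrt N\big)\,\omega .
\]
Here $\omega\le K\sqrt N\rho$ is bounded. As a function of $W$, the width is $K\sqrt N\rho$-Lipschitz in the Frobenius norm. The entries of $W$ have variance $O(1/C)$, so the width is within any fixed distance of its mean w.o.p. Taking $A=I$ proves \eqref{eq:L1}.

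Now let $h$ be constant in space. Multiply the rows of $(W,b)$ by independent fair signs, which preserves their law. The new operator $D$ is constant in space, its entries are independent and uniform on $\{a,1\}$, and it is independent of the original $W$. The signs themselves do not change the width. We may therefore take $A=D$ above. Hoeffding's inequality shows that $w^2\norm D_\Fr^2/C$ is arbitrarily close to $\chi$ w.o.p. This proves \eqref{eq:L2}.

\emph{The bounds \eqref{eq:L3}.} Let $|x|_\theta$ be the largest norm of a restriction of $x\in\RR^C$ to at most $\theta C$ coordinates. By Cauchy--Schwarz, $|x|_\theta^4\le\theta C^{-1}\sum_ix_i^4$, so $\EE|g(u)|_\theta^2\le\sqrt{3\theta}$. For $E\in\cS_\theta$,
\[
\sum_u\sqrt{\pi(u)}\,\langle g(u),(ETv)(u)\rangle\le\Big(\sum_u\pi(u)|g(u)|_\theta^2\Big)^{1/2}\norm{Tv}_2 .
\]
This gives the width bound.

Let $\cY$ consist of the fields $y$ with $\norm y_\pi\le1$ and with at most $\theta C$ nonzero entries at each pixel. Then $\omega(\cY,\pi)\le(3\theta)^{1/4}\sqrt N$. If $Y$ has columns $\sqrt{\pi(u)}\,y(u)$, then
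\[
\rho(\cS_\theta T\cV,\pi)\le\sup_{y\in\cY,\;v\in\cV}C^{-1}\tr(Y^tWV).
\]
The increments of this Gaussian process have standard deviation at most $wC^{-1/2}(\norm{v-v'}_{\pi'}+\rho\norm{y-y'}_\pi)$. By Sudakov--Fernique, its expected supremum is at most $\sqrt2\,w(\omega+\rho\,\omega(\cY,\pi))$. The supremum is $K\rho$-Lipschitz in $W$, so Gaussian concentration completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

A \emph{mask} is a diagonal operator with entries in $\{a,1\}$. The next lemma computes Frobenius norms even when the masks depend on the weights. Fix a pixel $u$ of layer $n\le M$, and let $P_u$ be evaluation at $u$. For masks $E_1,\dots,E_n$ put
\[
F=\frac1C\norm{P_uE_nT_n\cdots E_1T_1}_\Fr^2,\qquad
\overline F=\EE_j\prod_{m=1}^n\frac{w^2}{C}\tr E_m(u_m)^2 .
\]
Here $u_n=u$ and $u_{m-1}=s_mu_m+j_m$, and the $j_m$ are independent and uniform on $S_m$. Since $P_u$ has rank $C$,
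\begin{equation}\label{eq:rank}
\norm{P_uE_nT_n\cdots E_1T_1}_\op^2\ge F .
\end{equation}

\begin{lemma}\label{lem:trace}
For every $\epsilon>0$, w.o.p., $|F-\overline F|\le\epsilon$ simultaneously for all choices of masks.
\end{lemma}

\begin{proof}
Fix the masks and expand the product as a sum over $(j_1,\dots,j_n)$. Distinct terms use independent centered matrices in some layer, so they are uncorrelated. The expected squared Frobenius norm of one term is $C\prod_m w^2\tr E_m(u_m)^2/(|S_m|C)$. Thus $\EE F=\overline F$.

Project each $W_m$, in the Frobenius metric, onto the convex set $\{\norm W_\op\le3w\}$, and call the resulting quantity $\widetilde F$. W.o.p., $\widetilde F=F$ for all masks. Both are at most $K^n\prod_m(\norm{W_m}_\op+3w)^2$, so $\EE|\widetilde F-F|\to0$ uniformly in the masks.

Changing one factor at a time shows that $\widetilde F^{1/2}$ is $K_nC^{-1/2}$-Lipschitz in the weights, where $K_n$ may depend on $n$. It is also bounded. The weights have variance $O(1/C)$, so Gaussian concentration gives
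\[
\PP\big(|\widetilde F-\EE\widetilde F|>\epsilon/2\big)\le e^{-cC^2}
\]
for large $C$. At most $K_nC$ mask entries affect $F$. A union bound over their $2^{K_nC}$ values finishes the proof.
\end{proof}

We now bound two families of Jacobians by one argument. The second family is needed in Appendix \ref{app:sub}.
\begin{itemize}
\item[(S)] For a fixed image $f$, let $\cJ_m=\{J_m^f\}$ and $\theta_m=0$.
\item[(U)] For a fixed sequence $\theta_m>0$ that decays geometrically, let $\cJ_m$ be the set of all products $E_mT_m\cdots E_1T_1$ of the following kind. Each $E_l$ is diagonal, has entries in $[a,1]$, and differs from $D_l^0$ in at most $\theta_lC$ channels at each pixel.
\end{itemize}
In both cases let $\cJ_0=\{I\}$ and $\ell_m=\sup_{J\in\cJ_m}\norm J_\op$.

\begin{proposition}\label{prop:jac}
We have $\ell_n\le Kn^\alpha\chi^{n/2}$ for all $1\le n\le M$. In case \textup{(U)} this holds w.o.p., and $K$ depends also on the sequence $(\theta_m)$. In case \textup{(S)} it fails with probability at most $(1+|\operatorname{supp}f|)e^{-cC}$ for large $C$.
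\end{proposition}

\begin{proof}
Let $\cV_m=\{Jv:J\in\cJ_m,\ \norm v_2\le1\}$. This set is determined by the first $m$ layers. Its radii are at most $\ell_m$, and $\ell_m\le K^m$ w.o.p. We can therefore apply Lemma \ref{lem:layer} to each layer conditionally on the earlier ones. We take $\epsilon$ so small, in terms of $M$, that the errors are absorbed in the constants below.

Fix $n$ and a pixel $u$ of layer $n$. Let $\pi_n$ be the point mass at $u$, let $\pi_{m-1}=\pi_m'$, and let $N_m$ be the size of the support of $\pi_m$. Set
\[
\hat\ell_m=\chi^{-m/2}\ell_m,\quad
\hat\rho_m=\chi^{-m/2}\rho(\cV_m,\pi_m),\quad
\hat\omega_m=\chi^{-m/2}\omega(\cV_m,\pi_m),\quad
U_n=1+\sum_{m=1}^n\theta_m^{1/4}\hat\ell_{m-1}.
\]
Then $\hat\rho_0\le1$ and $\hat\omega_0\le1$. We claim that
\begin{equation}\label{eq:width}
\hat\omega_m\le KU_n,\qquad m\le n .
\end{equation}
In case (U) we have $\cV_m\subset D_m^0T_m\cV_{m-1}+\cS_{\theta_m}T_m\cV_{m-1}$. By \eqref{eq:L2} and \eqref{eq:L3}, $\hat\omega_m\le\hat\omega_{m-1}+K\theta_m^{1/4}\hat\ell_{m-1}+1/M$. Summing proves the claim.

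In case (S), given the earlier layers, the signs of the coordinates of $z_m^f(x)$ are independent and fair for each pixel $x$. Hoeffding's inequality and Lemma \ref{lem:trace} show that, w.o.p.,
\begin{equation}\label{eq:frob}
\tfrac14\chi^m\le C^{-1}\|P_xJ_m^f\|_\Fr^2\le4\chi^m .
\end{equation}
Moreover,
\[
\omega(\cV_m,\pi_m)=\EE_g\|(J_m^f)^t(\sqrt{\pi_m}\,g)\|_2\le\Big(\sum_x\pi_m(x)\,C^{-1}\|P_xJ_m^f\|_\Fr^2\Big)^{1/2}.
\]
So \eqref{eq:width} holds in this case too.

The radius bounds in \eqref{eq:L2} and \eqref{eq:L3} now give, in both cases,
\begin{equation}\label{eq:radius}
\hat\rho_m\le\hat\rho_{m-1}+KU_n+K\theta_m^{1/4}\sqrt{N_m}\,\hat\ell_{m-1}.
\end{equation}
We need these inequalities for every $u$. In case (U), translation invariance reduces them to $u=0$. In case (S), all pixels whose receptive fields miss the support of $f$ are equivalent, and by (G2) there are at most $Kn^d|\operatorname{supp}f|$ other pixels. A union bound gives the stated failure probability.

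The value $(Jv)(u)$ depends only on $v$ in the receptive field of $u$. Summing over $u$ and using (G2), we get $\hat\ell_n\le K\sup_u\hat\rho_n$ if $\Delta>1$, and $\hat\ell_n\le Kn^{d/2}\sup_u\hat\rho_n$ if $\Delta=1$.

If $\Delta=1$, then $N_m\le Kn^d$. Summing \eqref{eq:radius} over $m\le n$ gives $\hat\rho_n\le K(n+n^{d/2})U_n$. Hence $\hat\ell_n\le Kn^{d+1}U_n$.

If $\Delta>1$, sum \eqref{eq:radius} over the last $\tau$ layers only. In these layers $N_m$ is bounded in terms of $\tau$. By \eqref{eq:maxpi}, $\hat\rho_{n-\tau}\le K\Delta^{-\tau/2}\hat\ell_{n-\tau}$. Thus
\[
\hat\ell_n\le K\Delta^{-\tau/2}\hat\ell_{n-\tau}+K_\tau U_n,\qquad n\ge\tau ,
\]
where the first constant does not depend on $\tau$. Fix $\tau$ so that $K\Delta^{-\tau/2}\le1/2$. Since $U_n$ is nondecreasing and $\hat\ell_n\le K$ for $n<\tau$, iteration gives $\hat\ell_n\le KU_n$.

We have shown that $\hat\ell_n\le Kn^\alpha U_n$. It follows that $U_{n+1}\le(1+Kn^\alpha\theta_{n+1}^{1/4})U_n$. The series $\sum_n n^\alpha\theta_{n+1}^{1/4}$ converges, so $U_n\le K$.
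\end{proof}

To prove Theorem \ref{thm:local}, condition on the sample. For each of its images, the upper bound is case (S), and the lower bound follows from \eqref{eq:rank} and \eqref{eq:frob}. The total failure probability is at most $e^{o(C)-cC}$, which tends to zero. \qed

\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}

The lower bound follows from $L_R\ge L^\loc(0)$. For the upper bound, put
\[
r_m=\sup_{f\in\cD_R}\sup_u|z_m^f(u)-z_m^0| .
\]

We first show that geometric decay of $r_m$ is enough. Fix $A>0$ and $0<\kappa<1$, and put $t_m=(A\kappa^m)^{2/3}$ and $\theta_m=3t_m$. Given everything except $b_m$, the coordinates of $z_m^0$ are independent with densities at most $0.4$. So w.o.p., for every $m\le M$, at most $t_mC$ of them lie in $[-t_m,t_m]$.

Suppose that $r_m\le A\kappa^m=t_m^{3/2}$, and let $f,\tilde f\in\cD_R$. At any pixel, at most $t_mC$ coordinates of $z_m^f-z_m^0$ have absolute value at least $t_m$, and the same is true for $\tilde f$. Outside $\theta_mC$ channels, the vectors $z_m^f(u)$, $z_m^{\tilde f}(u)$ and $z_m^0$ therefore have the same signs. Taking difference quotients of $\sigma$, we can write
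\[
h_m^f-h_m^{\tilde f}=E_mT_m\big(h_{m-1}^f-h_{m-1}^{\tilde f}\big)
\]
with $E_m$ as in (U). Consequently,
\begin{equation}\label{eq:secant}
r_m\le A\kappa^m\ \text{ for all } m\le n\quad\Longrightarrow\quad
\|h_n^f-h_n^{\tilde f}\|_2\le\ell_n\|f-\tilde f\|_2\ \text{ on }\cD_R .
\end{equation}
By Proposition \ref{prop:jac}, it remains to verify the hypothesis of \eqref{eq:secant} for $n=M$, with $A$ and $\kappa$ independent of $M$.

\emph{The case $\chi\Delta<1$ with small $R$.} Take $A=1$ and $\sqrt{\chi\Delta}<\kappa<1$. Work on the event of Proposition \ref{prop:jac}, whose constant does not depend on $R$. Assume that $r_m\le\kappa^m$ for all $m<n$. To estimate $z_n^f(u)$, we may set $f$ to zero outside the receptive field of $u$. By (G1), we then have $\norm f_2\le KRn^{d/2}\Delta^{n/2}$. Applying \eqref{eq:secant} to layer $n-1$ with $\tilde f=0$ gives
\[
r_n\le KRn^{d/2}\Delta^{n/2}\ell_{n-1}\le KRn^{\alpha+d/2}(\chi\Delta)^{n/2}.
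\]
There is $R_0>0$ such that the right side is at most $\kappa^n$ for all $n\ge1$ and $R\le R_0$. This closes the induction.

\emph{The case $w^2\Delta<1$ with arbitrary $R$.} Let $\cU_m=\{h_m^f-h_m^0:f\in\cD_R\}$. This is the image of $T_m\cU_{m-1}$ under the map $v\mapsto\sigma(z_m^0+v)-\sigma(z_m^0)$. The map fixes $0$ and is $1$-Lipschitz in every norm $\norm\cdot_\pi$. It does not increase radii, and by Sudakov--Fernique it does not increase widths.

Fix $n\le M$, and define $\pi_m$ and $N_m$ from the pixel $0$ of layer $n$, as in Appendix \ref{app:local}. We have $\rho(\cU_0,\pi_0)\le R$ and
\[
\omega(\cU_0,\pi_0)\le R\sum_x\sqrt{\pi_0(x)}\le R\sqrt{N_0}.
\]
Iterating the width bound in \eqref{eq:L1} gives $\omega(\cU_m,\pi_m)\le2w^mR\sqrt{N_0}$ w.o.p. Iterating the radius bound, and using translation invariance and (G1), then gives
\[
r_n=\rho(T_n\cU_{n-1},\pi_n)\le Knw^nR\sqrt{N_0}\le KRn^{1+d/2}(w^2\Delta)^{n/2}.
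\]
This is at most $A\kappa^n$ if $w\sqrt\Delta<\kappa<1$ and $A$ is a sufficiently large multiple of $R$. \qed

\section{Proof of Theorem \ref{thm:super}}\label{app:super}

We construct an image at which more than half of the neurons are active, by a margin independent of depth, at every pixel that feeds one output pixel. Lemma \ref{lem:trace} then gives the lower bound.

\subsection{A limit theorem}

Consider finitely many $C\times C$ matrices $W$ with $N(0,\varsigma_W^2/C)$ entries and finitely many standard Gaussian vectors in $\RR^C$, with all entries independent. Generate finitely many further vectors by rules that do not depend on $C$. Each new vector is $Wx$ or $W^tx$ for an earlier vector $x$, or is obtained by applying a pseudo-Lipschitz function coordinatewise to earlier vectors. Pseudo-Lipschitz means that the Lipschitz constant on a ball grows at most polynomially with its radius.

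Attach a real random variable $[x]$ to each vector $x$. The initial vectors receive independent standard normal variables, and coordinatewise functions act on the attached variables. For a matrix product put
\begin{equation}\label{eq:onsager}
[Wx]=\mathsf N(W,x)+\varsigma_W^2\sum_i\lambda_i[y_i].
\end{equation}
Here the $y_i$ are the vectors to which $W^t$ has already been applied, and $\sum_i\lambda_i\mathsf N(W^t,y_i)$ is the $L^2$-projection of $[x]$ onto the span of the $\mathsf N(W^t,y_i)$. The same rule applies with $W$ and $W^t$ exchanged. The variables $\mathsf N$ are centered and jointly Gaussian, with
\[
\EE\,\mathsf N(W,x)\mathsf N(W,x')=\varsigma_W^2\,\EE[x][x'] .
\]
Families belonging to different matrices are independent of each other and of the initial variables. For this purpose $W$ and $W^t$ count as different matrices.

\begin{theorem}[{Yang \cite[Theorem 2.10]{Yang}; see also \cite{YH}}]\label{thm:yang}
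As $C\to\infty$, the empirical distribution of the coordinates of each vector $x$ converges weakly to the law of $[x]$, and $|x|^2\to\EE[x]^2$, in probability.
\end{theorem}

The coefficients $\lambda_i$ are often written as expected partial derivatives. The two forms agree by Gaussian integration by parts.

\subsection{A scalar recursion}

We first choose the deterministic parameters of the construction. For $0<\nu<1$ let $\psi(t)=\min\{1,(|t|/\nu-1)_+\}$. This function is even, vanishes on $[-\nu,\nu]$, and equals $1$ outside $[-2\nu,2\nu]$. Define
\[
X(t,g)=1-\psi(t)+\psi(t)\sigma'(t)\,g .
\]
The term $1-\psi(t)$ will push neurons near their threshold upward. The last term will carry signals to later layers. The function $X$ is pseudo-Lipschitz. Its second moment $\mu$ at independent standard normal arguments satisfies $\mu\le1$, and $\mu\to\chi/w^2$ as $\nu\to0$.

Put $\gamma_m^2=\prod_{l\le m}(\Delta_l/\Delta)$, a positive periodic sequence. Given $Q,B,\eta>0$, set $\Gamma_0=B\eta$. We define centered Gaussian pairs $(Z_m,Y_m)$ with variances $q_m,p_m$, and we let $G$ be an independent standard normal variable. The first pair has $q_1=\EE Z_1Y_1=1$ and $p_1=1+w^2\Gamma_0^2$. For $m\ge1$ put
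\begin{equation}\label{eq:scalar}
\Gamma_m=\eta\gamma_m\sqrt{p_m+Q},\qquad Z_m'=Y_m+\Gamma_mX(Z_m/\sqrt{q_m},G).
\end{equation}
The covariance matrix of $(Z_{m+1},Y_{m+1})$ is the Gram matrix of the vectors
\begin{equation}\label{eq:gram}
(w\sigma(Z_m),1),\qquad(w\sigma(Z_m'),1)\qquad\text{in }L^2\oplus\RR .
\end{equation}
In particular $p_m,q_m\ge1$. Finally, set
\begin{equation}\label{eq:beta}
e_0=1,\qquad e_m=\EE\big[\sigma'(Z_m')\,\psi(Z_m/\sqrt{q_m})\,\sigma'(Z_m)\big],\qquad
\beta_m=\frac{\Gamma_{m+1}}{w^2e_m\Gamma_m}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\Delta>1$, $\chi\Delta>1$ and $R>0$. There are $\nu,Q,B,\eta$ and $c_0>0$ such that $\Gamma_0<R$, all $e_m$ are positive, and
\begin{align}
\beta_m^2w^2\mu&\le\Delta_{m+1}&&(m\ge0),\label{eq:feasible}\\
\PP(Z_m'>0)&\ge\tfrac12+c_0&&(m\ge1).\label{eq:gain}
\end{align}
One choice works for all $\chi$ in a neighborhood of $1$.
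\end{lemma}

\begin{proof}
Let $\varphi_m$ be the angle between $Z_m$ and $Y_m$ in $L^2$, and let $t_m=\Gamma_m/\sqrt{p_m}$. Then
\[
\eta\min_l\gamma_l\le t_m\le\bar t:=\eta\sqrt{1+Q}\,\max_l\gamma_l .
\]
We have $w\norm{\sigma(Y_m)}_{L^2}=\sqrt{\chi p_m}$ and $\norm{\sigma(Z_m')-\sigma(Y_m)}_{L^2}\le t_m\sqrt{p_m}$. For $w\bar t<\sqrt\chi$ this gives
\begin{equation}\label{eq:p}
q_{m+1}=1+\chi q_m,\qquad
1+(\sqrt\chi-w\bar t)^2p_m\le p_{m+1}\le1+(\sqrt\chi+w\bar t)^2p_m .
\end{equation}

\emph{Step 1: the conclusions hold while $\varphi_m$ and $\bar t$ are small.} For $m\ge1$,
\[
\frac{\beta_m^2w^2\mu}{\Delta_{m+1}}=\frac{p_{m+1}+Q}{p_m+Q}\cdot\frac{\mu}{w^2e_m^2\Delta}
\le\max\Big\{(\sqrt\chi+w\bar t)^2,\,1+\frac1Q\Big\}\frac{\mu}{w^2e_m^2\Delta}.
\]
For fixed $\nu$, the number $e_m$ depends only on $(\varphi_m,t_m)$. As both tend to zero, it tends to $\EE\,\psi(G)\sigma'(G)^2$ by dominated convergence. This in turn tends to $\chi/w^2$ as $\nu\to0$. The right side can therefore be made arbitrarily close to $\max\{\chi,1\}/(\chi\Delta)$, which is less than $1$ by our hypotheses. Fix $\nu$, and then $Q$ and $0<\varphi_*\le\nu/8$, so that $e_m>0$ and \eqref{eq:feasible} hold whenever $m\ge1$, $\varphi_m\le\varphi_*$ and $\bar t$ is small enough.

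For $m=0$ we have $\beta_0^2w^2=\gamma_1^2\big((1+Q)/(wB)^2+\eta^2\big)$. Fix $B$ large. Then \eqref{eq:feasible} for $m=0$, and $\Gamma_0<R$, hold for small $\eta$.

Next let $Z=Z_m/\sqrt{q_m}$, $Y=Y_m/\sqrt{p_m}$ and $t=t_m$. Suppose that $\varphi_m\le\varphi_*$ and $t\le\nu^2/100$. We have $X(Z,G)=1$ when $|Z|\le\nu$, and $X(Z,G)\ge-|G|$ always. Hence
\[
\PP(Z_m'>0)-\tfrac12\ge\PP(-t<Y\le0,\ |Z|\le\nu)-\PP(0<Y\le t|G|,\ |Z|>\nu).
\]
Given $Y=y$ with $|y|\le\nu/2$, Chebyshev's inequality bounds the probability of $|Z|>\nu$ by $4\varphi_m^2/\nu^2\le1/16$. So the first term is at least $(15/16)(t/3)$. The second is at most
\[
\tfrac1{16}\PP(0<Y\le t|G|)+\PP(t|G|>\nu/2)\le0.02\,t+4t^2/\nu^2\le0.06\,t .
\]
The difference is at least $t/4$. This gives \eqref{eq:gain} with $c_0=\eta\min_l\gamma_l/4$. All the choices in this step are locally uniform in $w$.

\emph{Step 2: $\varphi_m\le\varphi_*$ for all $m$ if $\eta$ is small.} Suppose first that $\chi<1$. By \eqref{eq:p}, the $p_m$ are uniformly bounded for small $\eta$. By \eqref{eq:pair} and \eqref{eq:gram},
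\[
\norm{Y_{m+1}-Z_{m+1}}_{L^2}\le\sqrt\chi\,\norm{Y_m-Z_m}_{L^2}+w\bar t\sqrt{p_m}.
\]
Thus $\norm{Y_m-Z_m}_{L^2}=O(\eta)$ uniformly in $m$. Since $q_m\ge1$, also $\varphi_m=O(\eta)$.

The following argument covers $\chi\ge1$, and also all $\chi$ close enough to $1$. Let $\Theta(\varphi)$ be the angle between $\sigma(Y)$ and $\sigma(Z)$ for jointly Gaussian standard variables at angle $\varphi$. The function $\Theta$ is continuous, and $\Theta(0)=0$. By the strict form of \eqref{eq:pair}, $\Theta(\varphi)<\varphi$ for $0<\varphi<\pi$. Therefore
\[
\delta:=\varphi_*-\max_{0\le\varphi\le\varphi_*}\Theta(\varphi)>0 .
\]
The triangle inequality for angles, applied to \eqref{eq:gram}, gives
\[
\varphi_{m+1}\le\Theta(\varphi_m)+3\bar t+\arcsin q_{m+1}^{-1/2}+\arcsin p_{m+1}^{-1/2}.
\]
Put $\epsilon=(1-(\sqrt\chi-w\bar t)^2)_+$. By \eqref{eq:p}, both variance sequences satisfy $x_{m+1}\ge1+(1-\epsilon)x_m$. Hence $p_m,q_m\ge\min\{m/2,1/(2\epsilon)\}$, where $1/0=\infty$. So there is $m_0$, depending only on $\delta$, such that the last three terms above sum to at most $\delta$ for $m\ge m_0$, provided that $\eta$ and $(1-\chi)_+$ are small. For these $m$, $\varphi_m\le\varphi_*$ implies $\varphi_{m+1}\le\varphi_*$. For the finitely many $m\le m_0$, continuity of the recursion gives $\varphi_m\to0$ as $\eta\to0$, locally uniformly in $w$. This proves the lemma, including its last assertion.
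\end{proof}

\subsection{The input}

Fix $M$. Let $\Omega_M=\{0\}$ and $\Omega_{m-1}=s_m\Omega_m+S_m$. Take independent standard Gaussian vectors $\zeta_m(x)$ for $0\le m\le M$ and $x\in\Omega_m$, independent of the network. We make three passes through the network.

The first pass computes the vectors $z_m^0$. The second runs backward. Set $g_M(0)=\zeta_M(0)$, and for $m=M,\dots,1$ put
\begin{align*}
\xi_m(u)&=X\big(z_m^0/\sqrt{q_m},\,g_m(u)\big), && u\in\Omega_m,\\
g_{m-1}(x)&=\beta_{m-1}\sum_{\substack{u\in\Omega_m,\ j\in S_m\\ s_mu+j=x}}W_{m,j}^t\,\xi_m(u)+\sqrt{1-v_m(x)}\;\zeta_{m-1}(x), && x\in\Omega_{m-1}.
\end{align*}
Here $v_m(x)$ is $\beta_{m-1}^2w^2\mu/|S_m|$ times the number of terms in the sum. There are at most $|S_m|/\Delta_m$ terms, so $v_m(x)\le1$ by \eqref{eq:feasible}. The third pass evaluates the network, at the pixels of $\Omega_1,\dots,\Omega_M$, on the image
\[
f=\Gamma_0\,g_0\ \text{ on }\Omega_0,\qquad f=0\ \text{ elsewhere}.
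\]
Theorem \ref{thm:yang} applies to these operations, with $\varsigma^2_{W_{m,j}}=w^2/|S_m|$. We compute the attached variables.

\emph{First pass.} No transpose has been used yet. Thus $[z_m^0]$ is centered Gaussian with variance $q_m$.

\emph{Second pass.} We show by downward induction that $[g_m(x)]$ is a standard normal variable in the span of the variables $\mathsf N(W_{m+1,j}^t,\cdot)$ and $[\zeta_m(\cdot)]$. This is clear for $m=M$. If it holds for $m$, then $[g_m(u)]$ is centered and independent of the first pass. Since $\psi$ is even, $[\xi_m(u)]$ is orthogonal to every Gaussian variable $\mathsf N(W_{m,j},h_{m-1}^0)$. The correction in \eqref{eq:onsager} therefore vanishes, and
\[
[W_{m,j}^t\xi_m(u)]=\mathsf N(W_{m,j}^t,\xi_m(u)).
\]
This variable has variance $w^2\mu/|S_m|$. The terms in the sum defining $g_{m-1}(x)$ have distinct indices $j$, so their variables are independent. Hence $[g_{m-1}(x)]$ has variance $1$, which completes the induction.

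\emph{Third pass.} For $u\in\Omega_m$ put
\[
Y_m(u)=[b_m]+\sum_{j\in S_m}\mathsf N\big(W_{m,j},h_{m-1}^f(s_mu+j)\big).
\]
The Gaussian pair $([z_m^0],Y_m(u))$ is independent of all the variables $\mathsf N(W_{l,j}^t,\cdot)$ and $[\zeta_l(\cdot)]$. We show by upward induction that it has the law of $(Z_m,Y_m)$ and that
\begin{equation}\label{eq:state}
[z_m^f(u)]=Y_m(u)+\Gamma_m[\xi_m(u)] .
\end{equation}
The assertion about the law follows from the covariance rule for $\mathsf N$. For $m=1$ we use $[f(x)]=\Gamma_0[g_0(x)]$, and for $m>1$ we use \eqref{eq:gram} and the induction hypothesis.

For \eqref{eq:state}, let $x=s_mu+j$. By the induction hypothesis, $[h_{m-1}^f(x)]$ depends on the Gaussian variables of the second pass only through $[g_{m-1}(x)]$. Integration by parts gives
\[
\EE\,[h_{m-1}^f(x)]\,[g_{m-1}(x)]=\Gamma_{m-1}e_{m-1},
\]
and this also holds for $m=1$. So the projection of $[h_{m-1}^f(x)]$ onto the span of those variables is $\Gamma_{m-1}e_{m-1}[g_{m-1}(x)]$. Exactly one term of $g_{m-1}(x)$ involves $W_{m,j}^t$. The projection onto the span of the $\mathsf N(W_{m,j}^t,\cdot)$ is therefore
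\[
\Gamma_{m-1}e_{m-1}\beta_{m-1}\,\mathsf N(W_{m,j}^t,\xi_m(u)).
\]
Summing \eqref{eq:onsager} over $j\in S_m$ gives the correction $w^2\Gamma_{m-1}e_{m-1}\beta_{m-1}[\xi_m(u)]$. By \eqref{eq:beta} this equals $\Gamma_m[\xi_m(u)]$, which proves \eqref{eq:state}.

By \eqref{eq:scalar} and \eqref{eq:state}, the variable $[z_m^f(u)]$ has the law of $Z_m'$.

\subsection{The lower bound}

By Theorem \ref{thm:yang} and Lemma \ref{lem:scalar}, the following holds with probability tending to one. We have $|f(x)|<R$ for all $x$, and for all $1\le m\le M$ and $u\in\Omega_m$, at least $(1+c_0)C/2$ coordinates of $z_m^f(u)$ are positive. Both properties persist in a neighborhood of $f$ among the images supported on $\Omega_0$.

Classify these images by which pre-activations on $\Omega_1,\dots,\Omega_M$ are positive. There are finitely many classes. Each is convex, and on each of them $P_0\Phi$ is affine with linear part $P_0E_MT_M\cdots E_1T_1$, where the $E_m$ are the corresponding masks. One class has an interior point in our neighborhood. Its masks satisfy
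\[
\frac{w^2}{C}\tr E_m(u)^2\ge\chi':=\chi+\tfrac12w^2(1-a^2)c_0,\qquad u\in\Omega_m .
\]
Lemma \ref{lem:trace} holds for all masks at once, so it applies to these. With \eqref{eq:rank} it gives $L_R^2\ge(\chi')^M-\epsilon$ with probability tending to one, for every $\epsilon>0$. Any $c>0$ with $(1+c)^2\chi<\chi'$ now proves the theorem. Since $c_0$ is uniform for $\chi$ near $1$, so is $c$. \qed

\end{document}
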